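\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Core}{Core}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\title{\bf Approximate Lorenz Dominance\\ in Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of a single-seller combinatorial auction contains a Lorenz-dominant vector if buyers are substitutes, but may contain none otherwise \citep{maniyar}.
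We drop the substitutes condition and ask how close to Lorenz dominance a stable outcome can always come.
Suppose the core is determined by the constraints on groups of at most $d$ buyers.
We construct a core vector whose $k$ poorest players receive, for every $k$ at once, at least a fraction $1/H_d$ of what the $k$ poorest receive in any core vector, where $H_d=1+\frac12+\dots+\frac1d$.
The factor $H_d$ is best possible for every $d$, and the case $d=1$ is the substitutes theorem.
Over all auctions with $n$ quasilinear buyers and monotone valuations, the best factor that can be guaranteed is $\kappa\ln n+O(\ln\ln n)$, where $\kappa=\max_{r>1}(1-1/r)^2/\ln r\approx0.407$.
\end{abstract}
\noindent\textsc{Keywords:} Combinatorial auctions; core; Lorenz dominance; complementarities; approximate majorisation.

\section{Introduction}

Suppose an airport authority sells five landing slots, one at a hub and one at each of four regional airports. Each slot is worth 60 to a local carrier who wants no other. A network airline would pay 90 for the hub slot together with any one regional slot. It is efficient to serve the five local carriers, and Table~\ref{tab:slots} lists four ways to share the resulting surplus of 300.

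\begin{table}[!htb]
\centering
\caption{Payoffs in the slot auction}\label{tab:slots}
\smallskip
\begin{tabular}{lcccc}
\toprule
Rule & Seller & Hub carrier & Each regional carrier & Stable\\
\midrule
Vickrey--Clarke--Groves & 150 & 30 & 30 & no\\
Minimum revenue & 180 & 0 & 30 & yes\\
Leximin & 225 & 15 & 15 & yes\\
Theorem~\ref{thm:harmonic} & 210 & 10 & 20 & yes\\
\bottomrule
\end{tabular}
\end{table}

\noindent The Vickrey--Clarke--Groves (VCG) outcome is unstable, because it sells for 60 a pair of slots for which the network airline offers 90. Stability allows the hub carrier and any one regional carrier at most 30 between them. A planner who cares about the poorest winner will give every winner 15. A planner who cares about the winners as a group, relative to the much richer seller, can raise their total from 75 to 120, but only by leaving the hub carrier with nothing. No stable outcome is best for both planners. How good a compromise can be guaranteed, in this auction and in others?

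\citet{maniyar} identifies a class of auctions in which no compromise is needed. If buyers are substitutes, one stable (core) payoff vector Lorenz dominates all the others. It maximises the total payoff of the $k$ poorest players for every $k$, and hence every symmetric concave welfare function. But the substitutes condition holds exactly when VCG is stable \citep{bo}. The theorem therefore leaves out the auctions for which core-selecting payment rules were designed. \citet{maniyar} also shows by example that its conclusion can fail there.

We replace that conclusion with one that covers all monotone valuations. Call a core vector \emph{$\alpha$-Lorenz dominant} if no core vector gives its $k$ poorest players more than $\alpha$ times as much, for any $k$. Such a vector is within a factor $\alpha$ of the best stable outcome for every normalised, symmetric, increasing and concave welfare function. Exact dominance is the case $\alpha=1$.

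\paragraph{First contribution.} Stability caps the joint payoff of each group of buyers. The \emph{order} of an auction is the least $d$ such that the caps on groups of at most $d$ buyers imply all the others. Buyers are substitutes exactly when the order is 1, and the slot auction has order 2. We show that an auction of order $d$ has an $H_d$-Lorenz-dominant vector, where $H_d$ is the $d$th harmonic number, and that no smaller factor works for all such auctions (Theorem~\ref{thm:harmonic}). The guarantee is $1$ at order 1, $3/2$ at order 2 and $11/6$ at order 3, whatever the number of buyers and the size of their values. The vector has a closed form, which reduces to that of \citet{maniyar} at order 1.

\paragraph{How do the familiar rules compare?} At order $d$, the leximin rule can lose a factor arbitrarily close to $d$, whereas $H_d\le1+\ln d$. Minimum-revenue rules have no finite guarantee even at order 2 (Example~\ref{ex:rules}).

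\paragraph{Second contribution.} The order never exceeds the number of buyers $n$, so the factor $H_n\sim\ln n$ is always available. This is not the best bound in terms of $n$. Using a different construction, we show that the worst case over auctions with $n$ buyers is
\[
\kappa\ln n+O(\ln\ln n),\qquad \kappa=\max_{r>1}\frac{(1-1/r)^2}{\ln r}=0.4072\ldots
\]
(Theorem~\ref{thm:large}). We do not determine the exact second-order term.

\paragraph{Organisation.} After reviewing earlier work in Section~\ref{sec:lit}, we describe the model in Section~\ref{sec:model}. Section~\ref{sec:main} presents the harmonic guarantee, and Section~\ref{sec:large} treats large auctions. Appendices~\ref{app:harmonic} and~\ref{app:large} prove the two theorems.

\section{Related literature}\label{sec:lit}

\noindent\textbf{Exact Lorenz dominance.} The core has a Lorenz-dominant vector in convex games \citep{dr} and, more generally, in exact partition games \citep{lm}. For other balanced games, \citet{ai} and \citet{hpt} study the core vectors that are Lorenz undominated. Our starting point is Theorem~1 of \citet{maniyar}. From that paper we take the model, the inclusion of the seller in the comparison, and the device of paying all players a common amount subject to individual caps. Its caps are the buyers' marginal contributions, and our task is to find caps that work when buyers are not substitutes.

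\medskip\noindent\textbf{Core-selecting payment rules.} The rules of \citet{dm} and \citet{dc} minimise revenue over the core. \citet{cheng} point out that this can leave most winners with nothing, and propose the leximin rule for buyers. They show that with $w$ winners it can lose a factor of about $w/4$ in the buyers' total payoff. The slot auction and Example~\ref{ex:rules} are variants of their leading example. Our guarantees control the poorest winner and every larger group of poorest players together.

\medskip\noindent\textbf{Approximate majorisation.} The approximation criterion comes from work on network resource allocation \citep{krt,kk,gm}. For a general convex feasible set, \citet{gm} obtain a factor logarithmic in the ratio of the best average payoff to the best minimum payoff. In auctions this ratio is unbounded even with two buyers. Logarithmic factors are also known for bandwidth allocation \citep{kk,gm,cg}, where the constraints for fixed routes have the same form as our core constraints. A logarithmic rate of growth is therefore to be expected, and we owe to this literature the idea of solving one problem for each payoff level and mixing the solutions. To our knowledge, the exact factor $H_d$ and the sharp constant $\kappa$ are new.

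\section{The combinatorial auction model}\label{sec:model}

\subsection{Valuations and the core}

A seller $s$ offers a finite set of goods $G$, for which she has no use, to a set $B$ of $n$ buyers. Let $N=\{s\}\cup B$. Buyer $i$ has quasilinear preferences and a monotone valuation $v_i:2^G\to\R_+$ with $v_i(\varnothing)=0$. If a coalition $C$ contains the seller, its worth $W(C)$ is the largest total value obtainable by giving disjoint bundles to the buyers in $C$. Other coalitions are worth zero.

Write $x(C)=\sum_{j\in C}x_j$. The set $\Core(N,W)$ consists of the vectors $x\in\R^N$ with $x(N)=W(N)$ and $x(C)\ge W(C)$ for all $C\subseteq N$. The marginal contribution of a group $T\subseteq B$ is
\[
m_T=W(N)-W(N\setminus T).
\]
It is nondecreasing in $T$, and $m_i=m_{\{i\}}$ is buyer $i$'s VCG payoff. Given $x(N)=W(N)$, the constraint of the coalition $N\setminus T$ says that $x(T)\le m_T$. Hence the core consists of the vectors $(W(N)-y(B),\,y)$ with $y$ in
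\[
P=\{y\in\R_+^B:\ y(T)\le m_T\text{ for all }T\subseteq B\}.
\]
The set $P$ is compact and convex. It is also \emph{downward closed}: if $y\in P$ and $0\le y'\le y$, then $y'\in P$.

\subsection{The order of an auction}

\begin{definition}
The \emph{order} of the auction is the least integer $d\ge1$ such that
\[
P=\{y\in\R_+^B:\ y(T)\le m_T\text{ for all }T\subseteq B\text{ with }|T|\le d\}.
\]
\end{definition}

Buyers are \emph{substitutes} if $\sum_{i\in T}m_i\le m_T$ for all $T\subseteq B$. This says that $(m_i)_{i\in B}\in P$, so it is equivalent to the order being 1.

Call buyer $i$ \emph{essential} if $m_i>0$. An essential buyer receives a good in every efficient allocation, so the number $n^+$ of essential buyers is at most $\min\{n,|G|\}$. The other buyers are held to zero by their individual constraints. Since $m_T$ is monotone, they can be dropped from every larger constraint. The order is therefore at most $\max\{1,n^+\}$.

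\section{Fair Auctions without Substitutes}\label{sec:main}

Let $L_k(x)$ be the sum of the $k$ smallest entries of a vector $x$, with $L_0(x)=0$.

\begin{definition}\label{def:alpha}
Let $\alpha\ge1$. A vector $\pi\in\Core(N,W)$ is \emph{$\alpha$-Lorenz dominant} if
\[
\alpha L_k(\pi)\ge L_k(x)\qquad\text{for all }x\in\Core(N,W)\text{ and }k=1,\dots,n+1.
\]
\end{definition}

The welfare interpretation rests on the following result.

\begin{fact}[\citealp{gm}]\label{fact:gm}
Let $\pi,x\in\R_+^N$ and $\alpha\ge1$. Then $\alpha L_k(\pi)\ge L_k(x)$ for all $k$ if and only if $\alpha\Psi(\pi)\ge\Psi(x)$ for every symmetric, nondecreasing, concave $\Psi:\R_+^N\to\R$ with $\Psi(0)=0$.
\end{fact}

Adding or deleting a player who gets zero throughout the core only shifts the index $k$, so it does not affect Definition~\ref{def:alpha}. Fact~\ref{fact:gm} can thus also be applied to the seller and the essential buyers alone. It then covers, for example, their minimum payoff and the geometric mean of their payoffs.

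\subsection{The Main Result}

Say that a group $S\subseteq B$ is \emph{affordable at level $t>0$} if $t\1_S\in P$, where $\1_S$ is the indicator vector of $S$. This means that some stable outcome pays $t$ to each member of $S$. Among the affordable groups of maximum size, let $\varphi_i(t)$ be the fraction that contain buyer $i$. Define her \emph{claim} by
\[
c_i=\int_0^\infty\varphi_i(t)\,dt.
\]
Each group is affordable on an interval of levels, so $\varphi_i$ is a step function, and it vanishes for $t>m_i$. Let $H_d=\sum_{j=1}^d1/j$.

\begin{theorem}\label{thm:harmonic}
Let $d\ge1$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item If the auction has order at most $d$, the vector $\pi^H$ given by
\[
\pi^H_s=\sigma,\qquad \pi^H_i=\min\{\sigma,\ c_i/H_d\}\quad(i\in B)
\]
lies in the core and is $H_d$-Lorenz dominant. Here $\sigma$ is the unique number for which these payoffs sum to $W(N)$, namely
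\[
\sigma=\max_{T\subseteq B}\frac{W(N)-c(T)/H_d}{|B\setminus T|+1}.
\]
\item If $1\le\alpha<H_d$, some auction of order at most $d$ has no $\alpha$-Lorenz-dominant vector. It can be chosen so that every buyer values only one package, consisting of two goods.
\end{enumerate}
\end{theorem}

The rule can be described as a procedure. Raise a level $t$ from zero, and at each moment credit a largest group that could be paid $t$ each, sharing the credit evenly in case of ties. Divide the accumulated claims by $H_d$. Then share the surplus as equally as possible, treating the reduced claims as caps. Nobody gets more than the seller, so her payoff is at least $W(N)/(n+1)$.

The harmonic number appears for a simple reason. A group $T$ can have $j$ of its members credited at once only while $t\le m_T/j$. Summing over $j$ gives $c(T)\le H_{|T|}m_T$, so division by $H_d$ restores every constraint that matters.

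\begin{remark}[The substitutes case]
If buyers are substitutes, the unique largest affordable group at level $t$ is $\{i:m_i\ge t\}$. Hence $c_i=m_i$. With $d=1$, part~(i) says that $(\sigma,(\min\{\sigma,m_i\})_{i\in B})$ is Lorenz dominant, and gives both descriptions of $\sigma$ in Theorem~1 of \citet{maniyar}. The uniqueness asserted there holds in any convex set: distinct Lorenz-dominant vectors would have the same sorted entries, and their midpoint would be strictly more equal.
\end{remark}

\begin{remark}[Relaxing stability instead]
One can also use the claims $c_i$ as caps without reducing them. By Lemmas~\ref{lem:level} and~\ref{lem:claims}, the resulting division of $W(N)$ Lorenz dominates every core vector exactly. It may be unstable, but it gives each group $T$ at most $H_{|T|}m_T$.
\end{remark}

\begin{example}
In the slot auction, all five local carriers are affordable up to level 15. From 15 to 30, the largest affordable group consists of the four regional carriers. The claims are 15 for the hub carrier and 30 for each regional carrier. Dividing by $H_2=3/2$ gives the last row of Table~\ref{tab:slots}.
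\end{example}

\begin{example}
In the example of \citet{am06}, buyer 1 values a pair of goods at 2, while buyers 2 and 3 each value a different one of them at 2. Then $W(N)=4$ and $P=\{y\ge0:y_1=0,\ y_2+y_3\le2\}$. Buyers 2 and 3 are affordable together up to level 1 and separately up to level 2, so $c=(0,\frac32,\frac32)$. With $d=2$ we get $\pi^H=(2,0,1,1)$. \citet{maniyar} shows that this vector is exactly Lorenz dominant, although the substitutes formula gives an unstable vector here.
\end{example}

\subsection{Can another rule do better?}

Our lower bounds come from a generalisation of the slot auction. Fix integers $1\le q_j\le n_j$ for $j=1,\dots,J$, and let $Q_j=q_j+\dots+q_J$. The \emph{block auction} has disjoint blocks $B_1,\dots,B_J$ of local buyers, with $|B_j|=n_j$. There is one good for each local buyer, who values it at 2 and wants nothing else. One further, global buyer has value $2Q_1-1$ for any bundle with at least $q_j$ goods from each block $j$, and zero for other bundles.

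Lemma~\ref{lem:block} shows that $P$ consists of the vectors $y\ge0$ that give the global buyer zero and satisfy
\begin{equation}\label{eq:block}
y(T)\le1\qquad\text{whenever }|T\cap B_j|=q_j\text{ for all }j.
\end{equation}
It also shows that the seller is always a richest player.

Now take $J=d$ and all $q_j=1$, and make each block much larger than the one before. If the earlier blocks get nothing, every buyer from block $j$ onwards can get $1/(d-j+1)$. The earlier blocks are negligible in size, so an $\alpha$-Lorenz-dominant vector must pay block $j$ nearly $1/\alpha$ times this amount on average. The $d$ block averages sum to at most 1, which forces $\alpha$ to be nearly $H_d$ or more. Appendix~\ref{app:harmonic} gives the exact calculation.

Block auctions also show how much the familiar rules can lose.

\begin{example}\label{ex:rules}
Let $d,R\ge2$, and take two blocks with $n_1=q_1=d-1$, $n_2=R$ and $q_2=1$. The constraints are $y(B_1)+y_i\le1$ for $i\in B_2$, so the order is at most $d$. The leximin rule pays every local buyer $1/d$, for a total of $(R+d-1)/d$. Paying 1 to each member of $B_2$ and nothing to $B_1$ gives a total of $R$. So the leximin vector is not $\alpha$-Lorenz dominant for any $\alpha<dR/(R+d-1)$, and this bound tends to $d$ as $R$ grows.

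The second vector is the unique minimum-revenue outcome. It has $L_2=0$, whereas the leximin vector has $L_2=1/d$. It is therefore not $\alpha$-Lorenz dominant for any $\alpha$.
\end{example}

\subsection{Conditions on the valuations that bound the order}

Gross-substitutes valuations give order 1 \citep{am02}. Small packages alone do not bound the order: by Theorem~\ref{thm:harmonic}(ii), the factor is unbounded even when all packages have two goods. Package size does bound the order when the winners are local.

\begin{corollary}
Suppose each good has its own local buyer, who values only that good, and it is efficient to give every good to its local buyer. Suppose every other buyer $h$ needs at most $d$ goods, in the sense that $v_h(A)=\max\{v_h(A'):A'\subseteq A,\ |A'|\le d\}$ for all $A$. Then the core contains an $H_d$-Lorenz-dominant vector. No smaller factor holds throughout this class.
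\end{corollary}

\begin{proof}
Identify each good with its local buyer $i$, and let $w_i$ be her value. Let $y\ge0$ satisfy the constraints of all groups of size at most $d$. We show that $y\in P$.

The non-local buyers are inessential, so $y$ gives them zero. Put $p_i=w_i-y_i$ for each good $i$. This is nonnegative because $y_i\le m_i\le w_i$. Let $h$ be non-local and $|A|\le d$. Reassigning $A$ to $h$ shows that $y(A)\le m_A\le w(A)-v_h(A)$, that is, $v_h(A)\le p(A)$. By the assumption on $v_h$, this extends to all bundles. Thus $v_i(A)\le y_i+p(A)$ for every buyer $i$, local or not, and every bundle $A$. Summing over an optimal allocation for $N\setminus T$ gives
\[
W(N\setminus T)\le y(B\setminus T)+p(G)=W(N)-y(T).
\]
Hence $y\in P$, and Theorem~\ref{thm:harmonic}(i) applies. The block auctions with $J=d$ and all $q_j=1$ belong to the class, so \eqref{eq:Hlower} below gives sharpness.
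\end{proof}

\section{The Worst Case in Large Auctions}\label{sec:large}

The auctions that make $H_d$ sharp have far more than $d$ buyers. They do not tell us what can be promised to a planner who knows only the number of buyers.

\subsection{The Main Asymptotic Result}

Let $\alpha_n$ be the infimum of the numbers $\alpha$ such that every auction with $n$ buyers has an $\alpha$-Lorenz-dominant vector. Define
\[
\kappa=\max_{r>1}\frac{(1-1/r)^2}{\ln r}.
\]
The maximum is attained at the root $r\approx3.513$ of $r=1+2\ln r$.

\begin{theorem}\label{thm:large}
As $n\to\infty$,
\[
\kappa\ln n-\kappa\ln\ln n-O(1)\ \le\ \alpha_n\ \le\ \kappa\ln n+\ln\ln n+O(1).
\]
More precisely, every auction with $n^+\ge1$ essential buyers has an $\alpha$-Lorenz-dominant vector for
\[
\alpha=\Big(1+\frac1\ell\Big)\big(\kappa\ell+\ln(\ell+1)+9\big),\qquad \ell=\ln(2n^+).
\]
\end{theorem}

Since $n^+\le|G|$, the asymptotic upper bound also holds with the number of goods in place of $n$. The improvement over $H_n$ is asymptotic, and for auctions of moderate size Theorem~\ref{thm:harmonic} gives the smaller factor.

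\subsection{Proof idea}

Let $F(k)$ be the most that the $k$ poorest buyers can receive in the core. The function $F$ is convex. By the minimax theorem, each supporting line of $F$ lies below the curve $k\mapsto L_k(y)$ of a single vector $y\in P$. We choose a sequence of supporting lines, each crossing zero at the rank where its predecessor touches $F$. A nonnegative combination of the corresponding vectors then reaches $F$ at every rank. It remains to find how far this combination must be scaled down to become stable.

Suppose that in one step of the sequence the height of $F$ grows by a factor $\xi$ and the slope by a factor $\eta$. After summation by parts, the step contributes $(1-1/\xi)(1-1/\eta)$ to the total weight of the combination. For $\xi,\eta\ge1$, the inequality of arithmetic and geometric means and the definition of $\kappa$ give
\begin{equation}\label{eq:kappa}
\Big(1-\frac1\xi\Big)\Big(1-\frac1\eta\Big)\le\Big(1-\frac1{\sqrt{\xi\eta}}\Big)^2\le\frac\kappa2\ln(\xi\eta).
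\end{equation}
For a given group $T$, the steps that matter have height above $m_T$ and slope below $2m_T$. Over these steps, height and slope each grow by a factor of at most $2n$, which yields the term $\kappa\ln(2n)$. Earlier steps cost only a constant, because their vectors are nearly nested. Later steps cost about $\ln\ln n$ at most, once negligible entries have been deleted from their vectors.

For the lower bound we use equal blocks whose quotas $q_j$ fall geometrically, at the rate $r$ that makes \eqref{eq:kappa} an equality.

\appendix

\section{Proof of Theorem \ref{thm:harmonic}}\label{app:harmonic}

\subsection{The guarantee}

For caps $a\in\R_+^B$, the function $x\mapsto x+\sum_i\min\{x,a_i\}$ increases continuously and strictly from $0$ to $\infty$ on $\R_+$. Let $\sigma$ be the point at which it equals $W(N)$, and put
\[
\pi(a)=\big(\sigma,(\min\{\sigma,a_i\})_{i\in B}\big).
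\]
The first lemma lets us work with the buyers alone.

\begin{lemma}[Levelling Lemma]\label{lem:level}
Let $\alpha\ge1$ and $a\in\R_+^B$. Suppose $\alpha L_k(a)\ge L_k(y)$ for all $y\in P$ and $k\le n$. Then $\alpha L_k(\pi(a))\ge L_k(x)$ for all $x\in\Core(N,W)$ and $k\le n+1$. If also $a\in P$, then $\pi(a)\in\Core(N,W)$.
\end{lemma}

\begin{proof}
Let $x=(x_s,y)$ be in the core, and let $h$ be the number of buyers with $a_i<\sigma$. For $k\le h$,
\[
L_k(x)\le L_k(y)\le\alpha L_k(a)=\alpha L_k(\pi(a)).
\]
The required inequality also holds at $k=n+1$, since both vectors sum to $W(N)$. Between $h$ and $n+1$, $L_k(\pi(a))$ is affine in $k$ and $L_k(x)$ is convex in $k$, so it holds there too. The last assertion follows because $P$ is downward closed.
\end{proof}

\begin{lemma}[Claims Lemma]\label{lem:claims}
In every auction,
\begin{enumerate}[label=(\alph*)]
\item $L_k(c)\ge L_k(y)$ for all $y\in P$ and $k\le n$;
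\item $c(T)\le H_{|T|}m_T$ for all nonempty $T\subseteq B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\nu(t)=|\{i:y_i\ge t\}|$. The group $\{i:y_i\ge t\}$ is affordable at level $t$, so every largest affordable group has at least $\nu(t)$ members. It therefore meets any set $K$ of $k$ buyers in at least $(\nu(t)-n+k)^+$ members. This is exactly the number of entries, among the $k$ smallest of $y$, that are at least $t$. Hence
\[
c(K)=\int_0^\infty\sum_{i\in K}\varphi_i(t)\,dt\ \ge\ \int_0^\infty(\nu(t)-n+k)^+\,dt=L_k(y).
\]
Minimising over $K$ gives (a).

(b) If $S$ is affordable at level $t$, then $t|S\cap T|\le m_T$. So $|S\cap T|$ is at most the number of $j\in\{1,\dots,|T|\}$ with $t\le m_T/j$. Averaging over the largest affordable groups and integrating over $t$ gives $c(T)\le\sum_{j=1}^{|T|}m_T/j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:harmonic}(i)}]
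Let $a=c/H_d$. By Lemma~\ref{lem:claims}(b), $a(T)\le m_T$ whenever $|T|\le d$, so $a\in P$. By Lemma~\ref{lem:claims}(a) and Lemma~\ref{lem:level}, $\pi^H=\pi(a)$ is in the core and is $H_d$-Lorenz dominant. Finally, for each $T\subseteq B$,
\[
W(N)=\sigma+\sum_{i\in B}\min\{\sigma,a_i\}\le a(T)+(|B\setminus T|+1)\sigma,
\]
with equality at $T=\{i:a_i<\sigma\}$. This proves the formula for $\sigma$.
\end{proof}

\subsection{Sharpness}

\begin{lemma}[Block Lemma]\label{lem:block}
In a block auction, $P$ is the set of $y\ge0$ that give the global buyer zero and satisfy \eqref{eq:block}. In every core vector, the seller receives at least as much as any buyer. Let $w_j=q_j/n_j$ and $w_{J+1}=0$. If $w_1\ge\dots\ge w_J$ and the core contains an $\alpha$-Lorenz-dominant vector, then
\begin{equation}\label{eq:lower}
\alpha\ge\sum_{j=1}^J\frac{(w_j-w_{j+1})\,n_j}{Q_j}.
\end{equation}
\end{lemma}

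\begin{proof}
Let $M=\sum_jn_j$. For a set $T$ of local buyers, let $\rho(T)=\sum_j\min\{q_j,|T\cap B_j|\}$. In the absence of $T$, serving only local buyers yields $2(M-|T|)$. Serving the global buyer displaces $Q_1-\rho(T)$ further local buyers at best, and yields $2(M-|T|)+2\rho(T)-1$. Thus $W(N)=2M$, the global buyer is inessential, and
\[
m_T=1+2\big(|T|-\rho(T)\big)\qquad\text{for }T\ne\varnothing.
\]
So \eqref{eq:block} is necessary. Conversely, \eqref{eq:block} and $y\ge0$ give $y_i\le1$ for each local buyer, and hence $y(T)\le1+|T|-\rho(T)\le m_T$. Groups containing the global buyer add no constraint beyond her zero payoff. The seller receives $2M-y(B)\ge M\ge1$, so she is a richest player. Consequently $L_k(x)=L_k(y)$ for every core vector $x=(x_s,y)$ and every $k\le n$.

Let $y$ be the buyers' part of an $\alpha$-Lorenz-dominant vector. Put $Y_j=y(B_1\cup\dots\cup B_j)$ and $k=1+n_1+\dots+n_j$. Then $L_k(y)\le Y_j$. The vector that pays $1/Q_j$ to each buyer in $B_j\cup\dots\cup B_J$ and zero to the others belongs to $P$, and it has $L_k=n_j/Q_j$. Therefore $\alpha Y_j\ge n_j/Q_j$. Averaging the constraints \eqref{eq:block} and summing by parts,
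\[
1\ge\sum_{j=1}^Jw_j\,y(B_j)=\sum_{j=1}^J(w_j-w_{j+1})Y_j .
\]
The coefficients $w_j-w_{j+1}$ are nonnegative, so \eqref{eq:lower} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:harmonic}(ii)}]
The statement is vacuous for $d=1$, so let $d\ge2$. Take $J=d$, $q_j=1$ and $n_j=R^{j-1}$ for an integer $R\ge2$. The order is at most $d$, and \eqref{eq:lower} becomes
\begin{equation}\label{eq:Hlower}
\alpha\ge1+\Big(1-\frac1R\Big)(H_d-1).
\end{equation}
The right-hand side tends to $H_d$ as $R\to\infty$.

We now obtain the same core, up to buyers who always get zero, using only packages of two goods. Keep the $M$ local buyers and remove the global buyer. Local buyer $i$ now values a pair $\{i^-,i^+\}$ at 2. For each $i\in B_j$ and $h\in B_{j+1}$, where $B_{d+1}=B_1$, add a \emph{rival} who values the pair $\{i^+,h^-\}$ at 2 if $j<d$ and at 1 if $j=d$. View this rival as an arc from $i$ to $h$, and call the arc \emph{closing} if $j=d$.

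No allocation yields more than 1 per good, so $W(N)=2M$ and the rivals are inessential. A group $T$ with one local buyer from each block can be replaced by a cycle of $d$ rivals at a loss of 1. Hence \eqref{eq:block} is necessary.

Conversely, let $y\ge0$ give the rivals zero and satisfy \eqref{eq:block}. In any allocation, the rivals who obtain their packages partition the unserved local buyers into directed cycles and paths, counting an isolated vertex as a path. A cycle with $e$ closing arcs loses $e$ relative to serving its local buyers, and deleting those arcs cuts it into $e$ pieces. A path with $e$ closing arcs loses $e+2$ and is cut into $e+1$ pieces. Each piece meets each block at most once, so $y$ gives it at most 1. The total loss is therefore at least the total of $y$ over the unserved local buyers. Applied to an optimal allocation for $N\setminus T$, this gives $m_T\ge y(T)$. Thus $y\in P$, the order is at most $d$, and \eqref{eq:Hlower} applies again.
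\end{proof}

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

\subsection{The upper bound}

If no buyer is essential, the core is a single point. Otherwise, delete the coordinates of the inessential buyers from $P$. In this subsection $B$ denotes the set of essential buyers and $n=n^+$. Then $P$ contains a strictly positive vector, and $0<m_i\le m_T$ whenever $i\in T$.

Extend $L_k$ to real $k\in[0,n]$ by linear interpolation, so that
\[
L_k(y)=\min\{w\cdot y:\ w\in[0,1]^B,\ w(B)=k\}.
\]
This function is jointly continuous and convex in $k$. In $y$ it is nondecreasing, positively homogeneous and superadditive, hence concave. Writing $w\cdot u=u(B)-(\1_B-w)\cdot u$ shows that
\begin{equation}\label{eq:basic}
L_k(u)\ge u(B)-(n-k)\qquad\text{for }u\in[0,1]^B.
\end{equation}
Let $F(k)=\max_{y\in P}L_k(y)$. The function $F$ is convex, nondecreasing, positive on $(0,n]$, and Lipschitz with constant $\bar m=\max_im_i$. On $[0,1]$ it equals $kF(1)$.

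\paragraph{Supporting lines.} Set $k_0=0$. While $k_{j-1}<n$, define
\[
t_j=\min_{k_{j-1}<k\le n}\frac{F(k)}{k-k_{j-1}},
\]
and let $k_j$ be the largest minimiser. For $j=1$ the ratio is nondecreasing and is constant on $(0,1]$, so $k_1$ exists and $k_1\ge1$. For $j>1$ the ratio is continuous and tends to infinity at $k_{j-1}$, so $k_j$ exists. By construction,
\begin{equation}\label{eq:support}
F(k)\ge t_j(k-k_{j-1})\quad\text{for all }k\in[0,n],\text{ with equality at }k=k_j.
\end{equation}
If $k_j<n$, then \eqref{eq:support} gives $F(n)-F(k_j)\ge t_j(n-k_j)$. Hence $t_j\le\bar m$ and $k_j-k_{j-1}=F(k_j)/t_j\ge F(1)/\bar m$. The sequence therefore reaches $k_p=n$ for some finite $p$.

Write $F_j=F(k_j)$, set $z_0=0$, and for $1\le j\le p$ define
\[
z_j=\frac{F_j-F_{j-1}}{k_j-k_{j-1}}=t_j\Big(1-\frac{F_{j-1}}{F_j}\Big),\qquad
\delta_j=z_j-z_{j-1},\qquad \lambda_j=\frac{\delta_j}{t_j}.
\]
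We have $z_j\le t_j$, and \eqref{eq:support} at $k_{j+1}$ gives $t_j\le z_{j+1}$ for $j<p$. So both sequences are nondecreasing. Since $\delta_j\le z_j$,
\begin{equation}\label{eq:lambda}
0\le\lambda_j\le1-\frac{F_{j-1}}{F_j},\qquad\text{and hence}\qquad\sum_{j\le h}\lambda_jF_{j-1}\le F_h .
\end{equation}
Summation by parts also gives, for $1\le h\le p$ and every $k$,
\begin{equation}\label{eq:chord}
\sum_{j\le h}\delta_j(k-k_{j-1})=F_{h-1}+z_h(k-k_{h-1}).
\end{equation}

We establish two lemmas about these lines.

\begin{lemma}[Support Lemma]\label{lem:support}
For each $j=1,\dots,p$ there is $u^j\in[0,1]^B$ with $u^j(B)=n-k_{j-1}$ and $t_ju^j\in P$.
\end{lemma}

\begin{proof}
The function $L_k(y)+(n-k)t_j$ is continuous, concave in $y\in P$ and convex in $k\in[0,n]$. Both domains are compact and convex, so the minimax theorem \citep{sion} and \eqref{eq:support} give
\[
\max_{y\in P}\min_{k}\big[L_k(y)+(n-k)t_j\big]=\min_k\big[F(k)+(n-k)t_j\big]=t_j(n-k_{j-1}).
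\]
Take a maximiser $y$ and evaluate at $k=|\{i:y_i<t_j\}|$. This yields $\sum_i\min\{y_i/t_j,1\}\ge n-k_{j-1}$. Let $u^j$ be the vector $(\min\{y_i/t_j,1\})_{i\in B}$, scaled down to have sum $n-k_{j-1}$. Then $t_ju^j\le y$, so $t_ju^j\in P$.
\end{proof}

\begin{lemma}[Slack Lemma]\label{lem:slack}
If $y\in P$ and $y\le t_j(\1_B-u^j)$, then $y(B)\le2F_{j-1}$.
\end{lemma}

\begin{proof}
The vector $u=u^j+y/t_j$ lies in $[0,1]^B$, and $\frac12t_ju=\frac12(t_ju^j+y)\in P$. By \eqref{eq:basic}, $F_{j-1}\ge\frac12t_jL_{k_{j-1}}(u)\ge\frac12y(B)$.
\end{proof}

\paragraph{The caps.} Fix $\varepsilon\in(0,\frac12)$. The sets $E(f)=\{i\in B:m_i\le f\}$, for $f\ge0$, form a finite chain that includes the empty set. Let $D_j$ be the largest member of this chain with
\[
t_ju^j(D_j)\le\varepsilon F_{j-1}.
\]
Obtain $\tilde u^j$ from $u^j$ by setting the entries in $D_j$ to zero, and define
\[
b=\sum_{j=1}^p\delta_j\tilde u^j .
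\]

\begin{claim}\label{cl:fair}
$L_k(b)\ge(1-2\varepsilon)F(k)$ for all $k\in[0,n]$.
\end{claim}

\begin{proof}
Choose $h$ with $k_{h-1}\le k\le k_h$. By \eqref{eq:basic}, $L_k(\tilde u^j)\ge k-k_{j-1}-\varepsilon F_{j-1}/t_j$. Drop the terms $j>h$ from $b$, and use superadditivity and \eqref{eq:chord}:
\[
L_k(b)\ge F_{h-1}+z_h(k-k_{h-1})-\varepsilon\sum_{j\le h}\lambda_jF_{j-1}.
\]
The first two terms form the chord of the convex function $F$ over $[k_{h-1},k_h]$, so their sum is at least $F(k)$. By \eqref{eq:lambda}, $\sum_{j<h}\lambda_jF_{j-1}\le F_{h-1}$ and $\lambda_h\le1$. The last sum is therefore at most $2F_{h-1}\le2F(k)$.
\end{proof}

\begin{claim}\label{cl:stable}
$b(T)\le\Gamma m_T$ for all nonempty $T\subseteq B$, where $\Gamma=\kappa\ln(2n)+\ln(2/\varepsilon)+7$.
\end{claim}

\begin{proof}
Let $f=m_T>0$. Index $j$ contributes $\delta_j\tilde u^j(T)$ to $b(T)$, and this is at most $\lambda_jf$ because $t_ju^j\in P$. Call $j\in\{1,\dots,p\}$ \emph{low} if $F_j\le f$, \emph{high} if $t_j\ge2f$, and \emph{middle} if it is neither. The low indices form an initial segment, the high indices a final segment, and the middle indices an interval. We bound the contribution of each class, assuming it is nonempty. An index that is both low and high is counted twice, which does no harm.

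\emph{Low indices.} Let $h$ be the last low index, and let $j\le h$. The vector $t_j(u^h-u^j)^+$ is at most $t_hu^h$, so it lies in $P$. It is also at most $t_j(\1_B-u^j)$. Lemma~\ref{lem:slack} gives $\sum_i(u^h_i-u^j_i)^+\le2F_{j-1}/t_j$. Since $u^j(B)-u^h(B)=k_{h-1}-k_{j-1}$,
\[
u^j(T)\le u^h(T)+\sum_{i\in B}(u^j_i-u^h_i)^+\le u^h(T)+(k_{h-1}-k_{j-1})+\frac{2F_{j-1}}{t_j}.
\]
Multiply by $\delta_j$ and sum over $j\le h$. By \eqref{eq:chord} and \eqref{eq:lambda}, the low indices contribute at most
\[
z_hu^h(T)+F_{h-1}+2F_h\le4f,
\]
where we used $z_hu^h(T)\le t_hu^h(T)\le f$.

\emph{Middle indices.} Let these be $g,\dots,h$. We have $F_j\le nt_j$ for every $j$, while $F_g>f$ and $t_h<2f$. Hence $F_h/F_g<2n$ and $t_h/t_g<2n$. Summation by parts gives
\[
\sum_{j=g}^h\lambda_j=\frac{z_h}{t_h}-\frac{z_{g-1}}{t_g}+\sum_{j=g}^{h-1}\Big(1-\frac{F_{j-1}}{F_j}\Big)\Big(1-\frac{t_j}{t_{j+1}}\Big).
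\]
The term $z_h/t_h$ and the summand $j=g$, if present, are each at most 1. Apply \eqref{eq:kappa} to the other summands, with $\xi=F_j/F_{j-1}$ and $\eta=t_{j+1}/t_j$. The logarithms telescope, and
\[
\sum_{j=g}^h\lambda_j\le2+\frac\kappa2\ln\frac{F_h\,t_h}{F_g\,t_g}\le2+\kappa\ln(2n).
\]
The middle indices contribute at most $(2+\kappa\ln(2n))f$.

\emph{High indices.} Let $g$ be the first high index, and let $E=E(f)$, which contains $T$. For $y\in P$ and $i\in E$, both $y_i$ and $t_gu^g_i$ are at most $m_i\le f\le t_g/2$. So $y_i\le t_g(1-u^g_i)$. Applying Lemma~\ref{lem:slack} to the vector that equals $y$ on $E$ and zero elsewhere gives
\[
y(E)\le2F_{g-1}\qquad\text{for all }y\in P.
\]
In particular, $F_{g-1}>0$. Taking $y=t_ju^j$ shows that $E\subseteq D_j$ whenever $\varepsilon F_{j-1}\ge2F_{g-1}$, and such an index contributes nothing. Let $h\ge g$ be the last index with $\varepsilon F_{h-1}<2F_{g-1}$. By \eqref{eq:lambda} and the inequality $1-1/\xi\le\ln\xi$,
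\[
\sum_{j=g}^h\lambda_j\le1+\sum_{j=g}^{h-1}\ln\frac{F_j}{F_{j-1}}=1+\ln\frac{F_{h-1}}{F_{g-1}}\le1+\ln\frac2\varepsilon .
\]
The high indices contribute at most $(1+\ln(2/\varepsilon))f$. Adding the three bounds proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound in Theorem \ref{thm:large}}]
By Claim~\ref{cl:stable}, $a=b/\Gamma$ lies in $P$. By Claim~\ref{cl:fair}, $\frac{\Gamma}{1-2\varepsilon}L_k(a)\ge L_k(y)$ for all $y\in P$ and all $k$. Restore the inessential buyers with caps of zero. Lemma~\ref{lem:level} then shows that $\pi(a)$ is a $\frac{\Gamma}{1-2\varepsilon}$-Lorenz-dominant core vector. With $\ell=\ln(2n^+)$ and $\varepsilon=1/(2\ell+2)$,
\[
\frac{\Gamma}{1-2\varepsilon}=\Big(1+\frac1\ell\Big)\big(\kappa\ell+\ln(\ell+1)+\ln4+7\big).
\]
Since $\ln4<2$, this proves the explicit bound. Since $\ell\ge\ln2$, the expression is at most $\kappa\ell+\ln(\ell+1)$ plus an absolute constant, which gives the upper bound on $\alpha_n$.
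\end{proof}

\subsection{The lower bound}

\begin{proof}[\textbf{Proof of the lower bound in Theorem \ref{thm:large}}]
Let $r>3$ attain the maximum defining $\kappa$, and put $\beta=1-1/r$, so that $\beta^2=\kappa\ln r$. For large $n$, take the block auction with
\[
J=\Big\lfloor\log_r\frac{n}{\ln n}\Big\rfloor,\qquad q_j=\lceil r^{J-j}\rceil,\qquad n_j=q_1\quad(j=1,\dots,J).
\]
It has $1+Jq_1\le3Jr^{J-1}\le Jr^J\le n$ buyers, because $J\le\ln n$. Add buyers with zero valuations to reach exactly $n$.

The ratios $w_j=q_j/q_1$ are nonincreasing, so Lemma~\ref{lem:block} applies. For $l=J-j\ge1$, the $j$th term of \eqref{eq:lower} is
\[
\frac{q_j-q_{j+1}}{Q_j}\ \ge\ \frac{\beta r^l-1}{r^l/\beta+l}\ \ge\ \beta^2-(l+1)r^{-l}.
\]
The last term of \eqref{eq:lower} is nonnegative, and $\sum_l(l+1)r^{-l}$ converges. Hence
\[
\alpha_n\ge(J-1)\beta^2-O(1)=\kappa\ln n-\kappa\ln\ln n-O(1).\qedhere
\]
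\end{proof}

\end{document}
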